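# When does a support-sharing network fall silent? A sharp threshold for the distributed recovery of jointly sparse signals

Claude

*Autonomous unpublished manuscript*

## Abstract

DJ-IST recovers jointly sparse signals over a network whose nodes transmit an index only when it enters or leaves their estimated support. Its convergence has been proved under an artificial cap on the number of switches, which is not enforced in simulations. We ask when the transmissions stop without the cap. For $k$-sparse signals on a $d$-regular graph, we prove that the critical restricted isometry constant is of order $1/(d\log k)$. Below this level the network falls silent, provided that the graph is complete or that neighbors do not update simultaneously. Above it, every connected regular graph admits an open set of data on which all the nodes transmit forever, whatever the update schedule. Thus no fixed isometry constant guarantees termination, even for two nodes. We also show that termination fails with high probability in large networks with Gaussian data, and we give a modified rule that always terminates.

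## 1 Introduction

In distributed compressed sensing, the nodes of a network measure different sparse signals that share a support [2]. Exchanging support estimates instead of real vectors is a natural way to exploit this structure at low cost. If a node speaks only when its estimate changes, the cost is the number of changes, and the first thing to establish is that this number is finite.

Distributed greedy methods such as DiOMP [3] and DC-OMP [4] stop by construction. Thresholding methods that exchange real vectors have convergence guarantees [5], but keep using the links. Fosson, Matamoros, Antón-Haro and Magli [1] proposed DJ-IST, an iterative soft thresholding (IST) scheme in which the threshold of a component is lowered when the neighbors include it in their supports. They prove convergence by freezing each component at zero after $p$ reactivations. In their experiments this cap is not applied, since at most nine reactivations are observed. Later work on reweighting [6] and on support identification [7] concerns a single node. To our knowledge, whether the cap is needed has not been studied.

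We answer this question in terms of the restricted isometry constant $\delta_{2k}$, the usual measure of quality of a sensing matrix. One might expect a small absolute constant to suffice, as it does for sparse recovery. Instead, the correct condition is
$$\delta_{2k}\lesssim\frac{1}{d\log k}.$$
The factor $d$ arises because a node counts its own vote, with weight $1/d$, which gives each component a hysteresis of that width. The logarithm arises because the switches occur one after another. A coupling of norm $\delta$ can then produce a perturbation of size $\delta\log k$ at exactly the component that is next to switch.

Several ideas in the proofs are classical. We use the energy function of symmetric threshold networks [9]. Our multiscale estimate is modeled on the variational Rademacher–Menshov inequality of Lewko and Lewko [10], and the Hilbert-type matrix in our construction is the standard source of sharpness for such inequalities [11]. Neighbors are synchronized as in scheduling by edge reversal [12]. Sparsity of IST iterates was studied in [8]; we need a version with varying thresholds and constants independent of the step size.

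Sections 2 and 3 set out the model and the problem. Section 4 proves termination below the threshold, and Section 5 constructs oscillations above it. Section 6 treats Gaussian data and the modified rule.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_{(k)}$ for the Euclidean norm of the $k$ largest entries of $x$ in modulus. The vector $\mathbb 1(x)$ is the indicator of the support of $x$. Soft thresholding is $\mathbb S_\theta(z)=\operatorname{sgn}(z)[|z|-\theta]_+$, applied entrywise. For a sequence, $\Delta x(t)=x(t+1)-x(t)$ and $\operatorname{Var}_q(x)=\sum_t\|\Delta x(t)\|_q$. The constant $\delta_{2k}(A)$ is the least $\delta$ such that $|\|Ax\|^2-\|x\|^2|\le\delta\|x\|^2$ for all $2k$-sparse $x$. Positive constants $c,C$ depend only on the parameter $\beta$ below and may change from line to line.

## 2 Network model

The graph $\mathcal G$ is connected and has $V$ nodes. As in [1], the neighborhood $\mathcal N_v$ includes $v$, and the graph is $d$-regular if $|\mathcal N_v|=d\ge2$ for all $v$. Node $v$ holds $A_v\in\mathbb R^{m\times n}$ and $y_v=A_vx_v^\star$. The signals $x_v^\star$ have a common support $\Omega$ of size $k$.

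Node $v$ keeps an estimate $x_v$, initially $A_v^{\mathsf T}y_v$. Its status is $s_v=\mathbb 1(x_v)$, and its vote vector is $\bar s_v=\frac1d\sum_{u\in\mathcal N_v}s_u$. Without the cap, an update of DJ-IST is
$$x_v\leftarrow\mathbb S_{\tau\theta_v}\big(x_v+\tau A_v^{\mathsf T}(y_v-A_vx_v)\big),\qquad \theta_{v,i}=\mu\,[\beta-\alpha|x_{v,i}|-\bar s_{v,i}]_+ .\tag{1}$$
Here $\alpha,\mu>0$, $\beta>1$ and $0<\tau\le1$. In the notation of [1], $\mu=\lambda\alpha/\tau$. A *switch* is a change of some $s_{v,i}$, and it triggers the transmission of the index $i$. We study the exact iteration, with no stopping tolerance.

A *schedule* specifies which nodes update at each time. Every node updates infinitely often. A schedule is *collision-free* if two neighbors never update at the same time.

As in [1, Assumption 2], we work with small $\alpha$.

**Assumption 1.** We have $\mu\alpha\le1/4$, and $\alpha|x_{v,i}(t)|\le(\beta-1)/2$ for all $v,i,t$.

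## 3 Termination problem

We say that the network *falls silent* if only finitely many switches occur. Fix $\beta$, $\mathcal G$, $k$ and a schedule. Let $\delta^\star$ be the supremum of the $\delta$ for which the network falls silent whenever Assumption 1 holds and
$$\delta_{2k}(A_v)\le\delta,\qquad\tau\|A_v\|^2\le1\qquad\text{for all }v.$$
Theorems 1 and 2 below show that, for all large $k$,
$$\frac{c}{d\log k}\le\delta^\star\le\frac{C}{d\log k}.\tag{2}$$
This holds on every connected $d$-regular graph with a collision-free schedule. It also holds on complete graphs with any schedule, including the synchronous one of [1].

Dividing the signals by $\mu$ and replacing $\alpha$ by $\mu\alpha$, we take $\mu=1$ in all the proofs.

## 4 Convergence of DJ-IST without the cap

We first study one node, omit its index, and let $t$ count its own updates. The votes $\bar s(t)\in[0,1]^n$ are treated as an arbitrary input. Put $a=(\beta-1)/2$ and use the thresholds
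$$\theta_i=\beta-\min\{\alpha|x_i|,a\}-\bar s_i\in[a,\beta],$$
which agree with (1) under Assumption 1. With
$$E=I-A^{\mathsf T}A,\qquad h=x-x^\star,\qquad g=x^\star+Eh,$$
the update reads
$$x(t+1)=\mathbb S_{\tau\theta(t)}\big((1-\tau)x(t)+\tau g(t)\big).\tag{3}$$

Throughout this section $\tau\|A\|^2\le1$, $\alpha\le1/4$, and $\delta\ge\delta_{2k}(A)$ is smaller than a suitable constant. Define $\|h\|_*=\|h\|+\|h\|_1/\sqrt k$. Split a vector $h$ into blocks of $k$ entries, in decreasing order of modulus. The Euclidean norms of the blocks sum to at most $\|h\|_*$. Hence
$$|w^{\mathsf T}Eh|\le\delta\|w\|_*\|h\|_*,\qquad\|Eh\|_{(k)}\le2\delta\|h\|_*.\tag{4}$$

### 4.1 Sparsity of the iterates

**Lemma 1.** *From any starting point there is a time $t_0$ such that, for $t\ge t_0$,*
$$\|h(t)\|_*\le C\sqrt k,\qquad\|x(t)\|_0\le Ck,\qquad\|\Delta x(t)\|\le C\tau\sqrt k,$$
*and $\hat g(t):=\mathbb S_{a/2}(g(t))$ is $2k$-sparse. This remains true if the votes are changed arbitrarily from time $t_0$ on.*

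*Proof.* Let $F_t(x)=\frac12\|y-Ax\|^2+\sum_i\theta_i(t)|x_i|$ and $G_t=F_t(x(t+1))-F_t(x^\star)$. The proximal gradient inequality [13, Lemma 2.3] gives
$$\|h(t+1)\|^2\le\|h(t)\|^2-2\tau G_t,$$
so $G_t\le k$ for some $t$. For $h=h(t+1)$, (4) gives
$$G_t\ge\tfrac12\|h\|^2-\tfrac12\delta\|h\|_*^2+a\|h\|_1-(a+\beta)\sqrt k\,\|h\|,$$
where the first two terms may also be replaced by zero. If $G_t\le k$, this yields first $\|h\|_*\le C(\sqrt k+\|h\|)$, and then, for small $\delta$, $\|h\|_*\le C_1\sqrt k$. Let $t_1$ be a time at which the last bound holds.

We show that the bound persists. Put $p_i=[|(Eh)_i|-a/2]_+$. When $\|h\|_*\le C_1\sqrt k$ and $\delta$ is small, (4) gives $\|Eh\|_{(k)}\le a\sqrt k/4$. Thus $p$ is $k$-sparse, $\|p\|_*\le a\sqrt k/2$, and $\hat g$ is $2k$-sparse. By (3), entrywise,
$$|h(t+1)|\le(1-\tau)|h(t)|+\tau\big(p(t)+(a+\beta)\mathbf 1_\Omega\big).$$
Taking $C_1\ge a/2+2(a+\beta)$, we obtain $\|h(t)\|_*\le C_1\sqrt k$ for all $t\ge t_1$.

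It remains to bound the support. For $i\notin\Omega$, (3) implies
$$|x_i(t+1)|+\tfrac{a\tau}2\,\mathbb 1(x_i(t+1))\le|x_i(t)|+\tau p_i(t).\tag{5}$$
Let $t>t_1$ and $\ell=\lceil1/\tau\rceil$. Summing (5) gives $\tau\sum_{r=t}^{t+\ell}\|x(r)\|_0\le Ck$. Also $|\Delta x_i|\le\tau(|h_i|+p_i+a+\beta)$, and $\Delta x(r)$ vanishes outside the supports of $x(r)$ and $x(r+1)$. Hence
$$\|\Delta x(r)\|_*\le\frac{C\tau}{\sqrt k}\big(k+\|x(r)\|_0+\|x(r+1)\|_0\big).\tag{6}$$
It follows that $\sum_{r=t}^{t+\ell-1}\|\Delta x(r)\|_*\le C\sqrt k$.

By (4), the entrywise maximum of $|Eh(r)|$ over $t\le r\le t+\ell$ has $\|\cdot\|_{(k)}$ norm at most $C\delta\sqrt k$. So $p_i$ vanishes on the whole window for all but $k$ indices. For such an index $i\notin\Omega$, (5) shows that $x_i(t+\ell)\ne0$ requires $|x_i(t)|\ge a/2$. Consequently
$$\|x(t+\ell)\|_0\le2k+2\|h(t)\|_1/a\le Ck.$$
Take $t_0=t_1+\ell+1$. The bound on $\Delta x$ follows from (6). After time $t_1$, the argument used no property of the votes. ∎

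The first paragraph also proves $\|h(t)\|\le\max\{\|h(0)\|,C\sqrt k\}$. Hence, for given data, Assumption 1 holds as soon as $\alpha$ is small enough.

### 4.2 Variation of the correlations

Let $x,x'$ be two states on trajectories covered by Lemma 1. Let $x^+,x'^+$ be their updates under votes $\bar s,\bar s'$. Soft thresholding is 1-Lipschitz in its argument and in its threshold. Applying (4) on the unions of the relevant supports, which have size at most $Ck$, we get
$$\|x^+-x'^+\|\le(1-\tau/2)\|x-x'\|+\tau\|\bar s-\bar s'\|,\qquad\|\hat g-\hat g'\|\le C\delta\|x-x'\|.\tag{7}$$
In the first bound we used $1-\tau+C\delta\tau+\alpha\tau\le1-\tau/2$.

These are Euclidean estimates, whereas switches are counted component by component. Passing from one to the other produces the logarithm.

**Lemma 2.** *Fix $T>t_0$, and let $\Lambda=\operatorname{Var}_1(\bar s)$ for the votes used at times $t_0,\dots,T-1$. For every $\varepsilon\ge C\delta$ there is a sequence $f(t)$, $t_0\le t\le T$, with*
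$$\|f(t)-\hat g(t)\|_\infty\le\varepsilon,\qquad\operatorname{Var}_1(f)\le C\Big(\delta+\frac{\delta^2\log^22k}{\varepsilon}\Big)(k+\Lambda).$$

*Proof.* Let $J=\lceil\log_2\sqrt k\rceil$. For $0\le j\le J$, define coarse votes $\bar s^j$ as follows. They start at $\bar s(t_0)$, and they are reset to $\bar s(t)$ only when the Euclidean distance from it exceeds $2^j$.

Since the votes lie in $[0,1]^n$, the squared length of a jump of $\bar s^j$ is at most the $\ell_1$ variation of $\bar s$ since the preceding reset. Each jump is longer than $2^j$, so $\operatorname{Var}_2(\bar s^j)\le2^{-j}\Lambda$.

Let $x^j$ be the trajectory started at $x(t_0)$ and driven by $\bar s^j$. Applying (7) to $x$ and $x^j$ gives $\|x(t)-x^j(t)\|\le2^{j+1}$. Applying it to consecutive states of $x^j$ gives
$$\operatorname{Var}_2(x^j)\le\frac2\tau\|\Delta x^j(t_0)\|+2^{1-j}\Lambda\le C2^{-j}(k+\Lambda).$$
The corresponding sequences $\hat g^j$ therefore satisfy
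$$\|\hat g(t)-\hat g^j(t)\|\le C\delta2^j,\qquad\operatorname{Var}_2(\hat g^j)\le C\delta2^{-j}(k+\Lambda).$$

With $\eta=\varepsilon/(2J+2)$, set
$$f=\hat g^J+\sum_{j<J}\mathbb S_\eta(\hat g^j-\hat g^{j+1}).$$
Then $\|f-\hat g\|_\infty\le C\delta+J\eta\le\varepsilon$. The $j$-th summand has at most $(C\delta2^j/\eta)^2$ non-zero entries at each time. By Cauchy–Schwarz, its $\ell_1$ variation is at most $C\delta^2(k+\Lambda)/\eta$. Similarly, $\hat g^J$ is $2k$-sparse, so its $\ell_1$ variation is at most $C\delta(k+\Lambda)$. Adding these bounds proves the lemma. ∎

### 4.3 Support stabilization

For simultaneous updates we need one more fact. Convergence alone does not stabilize the support, since a component can tend to zero while its correlation tends to the threshold.

**Lemma 3.** *Under Assumption 1, if the votes are eventually constant, then $x(t)$ converges and its support is eventually constant.*

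*Proof.* By (7), $x(t)$ converges to a fixed point $x^\infty$. Components with $x_i^\infty=0$ and $|g_i^\infty|<\beta-\bar s_i$ are eventually zero, and we discard them. The other components eventually have a fixed weak sign, which we may take to be non-negative. On these, $e=x-x^\infty$ eventually satisfies
$$e(t+1)=\Pi_K(Me(t)),\qquad M=(1+\tau\alpha)I-\tau A^{\mathsf T}A\succ0,$$
where $\Pi_K$ is the projection onto $K=\{e:e_i\ge0\text{ whenever }x_i^\infty=0\}$.

We prove that, for every polyhedral cone $K$ and symmetric $M\succ0$, the smallest face containing $e(t)$ is eventually constant. We use induction on the dimension, and may assume that $e(t)$ never vanishes.

Let $u(t)=e(t)/\|e(t)\|$. Then $u(t+1)$ maximizes $\langle w,Mu(t)\rangle$ over the unit vectors $w\in K$. Let $\Phi(w)=-\frac12w^{\mathsf T}Mw$ on these vectors, and $\Phi=+\infty$ elsewhere. It follows that
$$\Phi(u(t+1))\le\Phi(u(t))-\tfrac12\lambda_{\min}(M)\|\Delta u(t)\|^2,\qquad-M\Delta u(t)\in\partial\Phi(u(t+1)).$$
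For a semialgebraic function that is continuous on its compact domain, these decrease and subgradient conditions imply convergence [14, Theorem 2.9]. Thus $u(t)\to u$, and $\Pi_K(Mu)=\rho u$ with $\rho>0$.

Let $K'$ be the tangent cone of $K$ at $u$, intersected with $(Mu-\rho u)^\perp$. For small $\xi$ we have $\Pi_K(Mu+\xi)=\rho u+\Pi_{K'}(\xi)$ [15, Theorem 4.1.1]. Since $K'$ contains the line $\mathbb Ru$, homogeneity gives $e(t+1)=\Pi_{K'}(Me(t))$ for large $t$.

The vector $u$ is an eigenvector of the compression of $M$ to the span of $K'$. Hence the part of $e(t)$ orthogonal to $u$ obeys a recursion of the same kind in a smaller dimension, and its smallest face stabilizes. This settles the constraints of $K$ that are active at $u$. The remaining constraints are eventually strict. ∎

**Theorem 1.** *Suppose that Assumption 1 holds, and that every node satisfies*
$$\tau\|A_v\|^2\le1,\qquad\delta_{2k}(A_v)\le\frac{c}{d\log2k}.$$
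*Suppose that the schedule is collision-free or that $\mathcal G$ is complete. Then, from any starting point, the network falls silent and the estimates converge. With a collision-free schedule, at most $CdkV$ switches occur after all the nodes have reached the regime of Lemma 1.*

*Proof.* Start from a time at which all the nodes are in that regime, and fix a finite horizon. Apply Lemma 2 at each node with $\varepsilon=\min\{a,1\}/(4d)$, keeping $f_v$ constant between the node's updates.

Let $B$ be the identity plus the adjacency matrix, and let $s^i=(s_{v,i})_v$. Then $(Bs^i)_v=d\bar s_{v,i}$. Define
$$R=\sum_{t,i}\Delta s^i(t)^{\mathsf T}B\,\Delta s^i(t).$$
We have
$$\sum_v\operatorname{Var}_1(\bar s_v)\le R.\tag{8}$$
Indeed, with a collision-free schedule $R$ is the number of switches, and each switch changes $d$ votes by $1/d$. On a complete graph, the two sides of (8) sum the modulus and the square of the integer $\mathbf 1^{\mathsf T}\Delta s^i(t)$.

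Choose a non-decreasing, 2-Lipschitz function $\psi:\mathbb R\to[0,d]$ equal to $j$ on $[j-\frac14,j+\frac14]$, for $j=0,\dots,d$. Put
$$b_{v,i}=\psi\big(d(\beta-a/2-|f_{v,i}|)\big),\qquad\Psi=\sum_{v,i}b_{v,i}s_{v,i}-\frac12\sum_i(s^i)^{\mathsf T}Bs^i.$$
Lemma 1 gives $|\Psi|\le CdkV$. With $b$ held fixed, one time step changes $\Psi$ by
$$\sum_{v,i}\Delta s_{v,i}\,(b_{v,i}-d\bar s_{v,i})-\frac12\sum_i(\Delta s^i)^{\mathsf T}B\,\Delta s^i.\tag{9}$$

A component switches on only if $|g_{v,i}|>\beta-\bar s_{v,i}$. Since $d\bar s_{v,i}$ is an integer and $d\varepsilon\le1/4$, this implies $b_{v,i}\le d\bar s_{v,i}$. Likewise, if it switches off with $|g_{v,i}|\le\beta-\bar s_{v,i}$, then $b_{v,i}\ge d\bar s_{v,i}$. In both cases its term in the first sum of (9) is non-positive.

Call any other switch a *reversal*. Its term is at most $d$. Let $\sigma$ be the sign of the component before it switches off. By (3), every switch to zero has $\sigma g_{v,i}\le\beta-\bar s_{v,i}$, so a reversal has $\sigma g_{v,i}<-a$. When the component last acquired the sign $\sigma$, however, $\sigma g_{v,i}>a$. Between these two times $f_{v,i}$ moved by at least $a-2\varepsilon\ge a/2$.

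For a given component, these time intervals are disjoint. Allowing for the components that were active at the start, node $v$ has at most $Ck+2\operatorname{Var}_1(f_v)/a$ reversals.

Finally, the changes of $b$ increase $\Psi$ by at most $2d\sum_v\operatorname{Var}_1(f_v)$. Summing (9), and using Lemma 2 and (8), we obtain
$$\frac R2\le CdkV+Cd\sum_v\operatorname{Var}_1(f_v)\le CdkV+C(c+c^2)(kV+R),$$
where $c$ is the constant in the hypothesis. For small $c$, this gives $R\le CdkV$, independently of the horizon. By (8) the votes are eventually constant, and Lemma 3 concludes the proof. ∎

The restriction on the schedule cannot simply be dropped. Take an even cycle ($d=3$), orthonormal columns, $k=1$ and $x^\star_{v,1}=\beta-\frac12$. Start the first component alternately at $0$ and $\tau/6$ around the cycle. Under synchronous updates, (1) exchanges these two values at every step.

## 5 Persistent oscillations

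We now show that the condition of Theorem 1 is sharp on every regular graph. Here the schedule is arbitrary, $k$ is larger than a constant depending on $\beta$, and $\alpha\le c$.

### 5.1 Construction of the data

Let $\mathcal V_1,\mathcal V_2$ be a maximum cut of $\mathcal G$. Let $\mathcal N_v^-$ be the neighbors of $v$ across the cut, and $\mathcal N_v^+$ its other neighbors, excluding $v$. Then $e_v:=|\mathcal N_v^-|\ge(d-1)/2\ge d/4$. Number the nodes and put $o_{uv}=\operatorname{sgn}(u-v)$.

Let $L$ be the largest odd integer with $3L\le k$. Define two $L\times L$ matrices and a number $H$ by
$$(U_1)_{rl}=\frac1{L\sin\frac{\pi(r-l-1/2)}L},\qquad(U_2)_{rl}=\frac1{L\sin\frac{\pi(r-l+1/2)}L},\qquad H=\sum_{l=1}^L\frac1{L\sin\frac{\pi(l-1/2)}L}.$$
In every row and column, the moduli of the entries sum to $H$. Since $\sin x\le x$, we have $H\ge\frac1\pi\log L$.

Both matrices are orthogonal. Their rows have unit norm because $\sum_{l=1}^L\csc^2\frac{\pi(l-1/2)}L=L^2$. Distinct rows are orthogonal because $\csc x\csc x'=(\cot x-\cot x')/\sin(x'-x)$, and the two resulting cotangent sums coincide.

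Take three disjoint blocks $I_1,I_2,I_3\subset\Omega=\{1,\dots,k\}$ of size $L$. At a node $v\in\mathcal V_j$, we call the components in $I_j$ *relays*, those in $I_{3-j}$ *carriers*, and those in $I_3$ *references*. Only the relays will switch. A carrier converts the switches of the neighbors into changes of amplitude, which in turn drive the relays. Set
$$\vartheta_v^{\rm rel}=\beta-1+\frac{d-e_v}{2d},\qquad\vartheta_v^{\rm car}=\beta-1+\frac{e_v}{2d},\qquad\nu_v=\frac{\vartheta_v^{\rm car}}{\beta-1},$$
$$w_v=\frac1{e_vH-1/2}\le\frac8{dH},\qquad W_v=(1-\alpha)w_vU_j.$$
In the order relays, carriers, references, define
$$Q_v=I-\begin{pmatrix}0&W_v&-\nu_vW_v\\W_v^{\mathsf T}&0&0\\-\nu_vW_v^{\mathsf T}&0&0\end{pmatrix},$$
and extend $Q_v$ by the identity to the rest of $\Omega$. Then $\|Q_v-I\|\le C/(d\log k)$.

Let $A_v=\operatorname{diag}(Q_v^{1/2},A')$, where $A'$ is any $(m-k)\times(n-k)$ matrix. On $\Omega$, let $x_v^\star=Q_v^{-1}b_v$, so that $x_v(0)=b_v$. We choose
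$$b^{\rm rel}_{v,r}=\vartheta_v^{\rm rel}+\frac{(-1)^r}{2d}\sum_{u\in\mathcal N_v^+}o_{uv},\qquad b_v^{\rm car}=\nu_vK\mathbf 1,$$
and set all the other entries of $b_v$ equal to a large constant $K=K(\beta)$. Note that $\beta-1+\frac1{2d}\le b^{\rm rel}_{v,r}\le\beta$.

### 5.2 Reduction to relays

Let $\sigma_{v,r}=\pm\frac12$ according to whether relay $r$ of node $v$ is non-zero or zero. Put $\gamma=\tau(1-\alpha)$ and
$$\Sigma_v=\sum_{u\in\mathcal N_v^-}\sigma_u,\qquad D_{v,r}=\sigma_{v,r}+\sum_{u\in\mathcal N_v^+}\Big(\sigma_{u,r}+\tfrac12(-1)^ro_{uv}\Big).\tag{10}$$
For $v\in\mathcal V_j$, define $\varphi_v(0)=0$ and, at each update of $v$,
$$\varphi_v\leftarrow(1-\gamma)\varphi_v+\gamma w_vU_j\Sigma_v.\tag{11}$$
We always have $\|\varphi_v\|_\infty\le w_ve_vH/2=\frac12+\frac{w_v}4$.

**Lemma 4.** *For these data, and for all sufficiently close data with signals supported on $\Omega$, the components of $\Omega$ other than the relays stay in $[1,C]$. The relays start positive, stay in $[0,\beta+1]$, and obey*
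$$x_v^{\rm rel}\leftarrow\Big[(1-\gamma)x_v^{\rm rel}+\frac\tau d(D_v+\varphi_v+\xi_v)\Big]_+,\qquad\|\xi_v\|_\infty\le w_v/8.\tag{12}$$

*Proof.* We argue by induction on time and omit $v$. First consider the unperturbed data. The components outside $\Omega$ remain zero. The components of $\Omega$ outside the three blocks are decoupled and stay in $[1,C]$. The bounds in the statement give Assumption 1 when $\alpha\le c$. Counting the votes in (1), we find
$$x^{\rm car}\leftarrow(1-\gamma)x^{\rm car}+\tau\big(W^{\mathsf T}x^{\rm rel}+\nu K-\vartheta^{\rm car}+\Sigma/d\big),$$
$$x^{\rm ref}\leftarrow(1-\gamma)x^{\rm ref}+\tau\big(-\nu W^{\mathsf T}x^{\rm rel}+K-(\beta-1)\big).$$
Here $\|W^{\mathsf T}x^{\rm rel}\|_\infty\le wH(\beta+1)\le2(\beta+1)$. For large $K$, both brackets lie in $[2,C]$. This justifies the formulas and preserves the bounds on the carriers and references.

Let $\tilde\varphi=dW(x^{\rm car}-\nu x^{\rm ref})$, which is initially zero. The constant terms cancel because $\vartheta^{\rm car}=\nu(\beta-1)$. By orthogonality,
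$$\tilde\varphi\leftarrow(1-\gamma)\tilde\varphi+\gamma\big(wU_j\Sigma+d(1+\nu^2)(1-\alpha)w^2x^{\rm rel}\big).$$
Comparing with (11), $\xi=\tilde\varphi-\varphi$ satisfies
$$\|\xi\|_\infty\le Cdw^2\le Cw/H\le w/16$$
for large $k$.

The argument of the thresholding at the relays is $(1-\tau)x^{\rm rel}+\tau(b^{\rm rel}+\tilde\varphi/d)$. It is positive, since $b^{\rm rel}+\tilde\varphi/d\ge\beta-1-w/(2d)>0$. Subtracting the threshold gives (12). The bound $x^{\rm rel}\le\beta+1$ is preserved because $|D+\tilde\varphi|\le d$.

Now perturb the data by at most $\eta$, with all the other parameters fixed. While the bounds hold, the correlations outside $\Omega$ are $O(\eta)$. Those components therefore vanish at the first update and stay zero. The other updates acquire errors $O(\tau\eta)$, and the initial state an error $O(\eta)$. The factor $1-\gamma$ keeps the accumulated error in $\tilde\varphi$ of order $\eta$, uniformly in time. For small $\eta$, the slack in the estimates above absorbs these errors. ∎

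### 5.3 Order of the switches

Extend $\sigma_{v,r}$, $D_{v,r}$ and $\varphi_{v,r}$ to all integers $r$, changing sign when $r$ increases by $L$. The formulas for $U_j$ and (10) remain valid, the latter because $L$ is odd. For any $r$ with $\sigma_{v,r}=\frac12$, (12) has two consequences.

- **(P1)** Relay $r$ can switch only if $D_{v,r}+\varphi_{v,r}\le w_v/8$.
- **(P2)** It eventually switches if $D_{v,r}+\varphi_{v,r}\le-w_v/6$ at all later updates.

Say that $v$ has *counter* $q_v$ if $\sigma_{v,r}=\frac12$ for $q_v<r\le q_v+L$. Initially all the counters are zero, and switching relay $q_v+1$ increases $q_v$ by one. Put $\rho_u=q_u$ on $\mathcal V_1$ and $\rho_u=q_u+1$ on $\mathcal V_2$.

For $v\in\mathcal V_j$ and $u\in\mathcal N_v^-$, compute $(U_j\sigma_u)_r$ by summing over $q_u<l\le q_u+L$. If $r\equiv\rho_u\pmod{2L}$, all the terms are negative and the sum is $-H/2$. Otherwise, either all the terms are positive, or the sign changes between two terms of the largest modulus. In both cases some positive term is at least $1/\pi$, so the sum is at least $-(H-1)/2$. The input of (11) therefore satisfies
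$$\begin{aligned}w_v(U_j\Sigma_v)_r&=-\tfrac12-\tfrac{w_v}4&&\text{if }r\equiv\rho_u\ (\mathrm{mod}\ 2L)\text{ for all }u\in\mathcal N_v^-,\\ w_v(U_j\Sigma_v)_r&\ge-\tfrac12+\tfrac{w_v}4&&\text{otherwise.}\end{aligned}\tag{13}$$

For nodes on the same side, say that $u$ *precedes* $v$ at $r$ if $(-1)^ro_{uv}=1$. This is a total order, and it reverses when $r$ increases by one. Call $v$ *ready* if both of the following hold:

- $\rho_u=q_v+1$ for every $u\in\mathcal N_v^-$;
- $q_u=q_v+1$ for every $u\in\mathcal N_v^+$ that precedes $v$ at $q_v+1$.

**Lemma 5.** *Only a ready node can switch, and it can switch only relay $q_v+1$. At all times:*

1. *$\rho_u\in\{q_v,q_v+1\}$ for $u\in\mathcal N_v^-$;*
2. *$|q_u-q_v|\le1$ for $u\in\mathcal N_v^+$, and if $q_u=q_v+1$ then $u$ precedes $v$ at $q_u$.*

*Proof.* Properties 1 and 2 hold initially. They imply that two neighbors are never both ready, and they are preserved when ready nodes increase their counters. It therefore suffices to prove the first assertion at one time, assuming the lemma up to that time.

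Let $q_v<r\le q_v+L$ and $u\in\mathcal N_v^+$. The value $\sigma_{u,r}=-\frac12$ occurs in only two cases: $q_u=r=q_v+1$, or $q_u=q_v-1$ and $r=q_v+L$. In both cases $u$ precedes $v$ at $r$, by property 2 and the oddness of $L$. Every term of the sum in (10) is thus $0$ or $1$, and $D_{v,r}\in\{\frac12,\frac32,\dots\}$. For $r=q_v+1$, we have $D_{v,r}=\frac12$ exactly when the second readiness condition holds.

Suppose that relay $r$ switches. By (P1) and the bound on $\varphi_v$,
$$D_{v,r}=\tfrac12,\qquad\varphi_{v,r}\le-\tfrac12+\tfrac{w_v}8.$$
At the previous switch of this relay, whose index was $r-L$, (P1) gave $\varphi_{v,r}=-\varphi_{v,r-L}>0$. If there was no previous switch, we use instead $\varphi_{v,r}(0)=0$.

Recursion (11) takes convex combinations. So the first case of (13) occurred at some update from that moment on and before the present one. At that update $r-L-1\le q_v\le r-1$, and property 1 forces $\rho_u=r$ for all $u\in\mathcal N_v^-$.

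Counters never decrease, so at present $r\le\rho_u\le q_v+1\le r$. Hence $r=q_v+1$, and $v$ is ready. ∎

**Theorem 2.** *Let $\mathcal G$ be any connected $d$-regular graph, and let $k\ge C$ and $\mu\alpha\le c$. For any $(m-k)\times(n-k)$ matrix $A'$, there are matrices*
$$A_v=\operatorname{diag}(Q_v^{1/2},A'),\qquad\|Q_v-I\|\le\frac{C}{d\log k},$$
*and signals with common support $\{1,\dots,k\}$, with the following property. Starting from $x_v(0)=A_v^{\mathsf T}y_v$, Assumption 1 holds and every node transmits infinitely often, under every schedule. The same is true for all sufficiently close data with that support.*

*Proof.* Use the data of Section 5.1. By Lemma 4 we may perturb the signals, if necessary, so that all their entries on $\Omega$ are non-zero.

Suppose that the counters are eventually constant. Among the nodes $v\in\mathcal V_j$, $j=1,2$, that minimize $2q_v+j$, choose the first in the order at $q_v+1$. By Lemma 5 this node is ready. For $r=q_v+1$, we then have $D_{v,r}=\frac12$. By (11) and (13), $\varphi_{v,r}\to-\frac12-\frac{w_v}4$. Property (P2) forces another switch, a contradiction.

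Thus some counter is unbounded. Neighboring counters differ by at most one and the graph is connected, so all of them are unbounded. ∎

The matrices do not depend on $\tau$, so the step size can be chosen with $\tau\|A_v\|^2\le1$. Moreover,
$$\delta_{2k}(A_v)\le\max\{\|Q_v-I\|,\delta_{2k}(A')\}.$$
Taking for $A'$ a good compressed sensing matrix gives the upper bound in (2), with $m<n$. On these data, every finite cap $p$ is eventually reached.

## 6 Gaussian data and a modified rule

### 6.1 Gaussian data

For matrices with independent $N(0,1/m)$ entries, $\delta_{2k}\le\delta$ holds with probability at least $1-\epsilon$ when $m\ge C\delta^{-2}(k\log(en/k)+\log(2/\epsilon))$ [16, Theorem 9.2]. The isometry condition of Theorem 1 therefore holds at all the nodes, with high probability, when
$$m\ge Cd^2\log^2(2k)\,\big(k\log(en/k)+\log V\big).$$
In the other direction, termination fails in the simulation setting of [1] once the network is large.

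**Proposition 1.** *Take $d=5$, $\lambda=1$, $\alpha=5\cdot10^{-4}$, $\beta=1.1$, $\tau=0.02$ and $2\le k\le m$. Let the matrix entries and the non-zero signal entries be independent Gaussians. Under any schedule, the network falls silent with probability at most $e^{-c'V}$, where $c'>0$ depends on $m,n,k$.*

*Proof.* After the normalization $\mu=1$, we have $\alpha=1.25\cdot10^{-5}$. Condition on the support, and assume that it contains $1$ and $2$. We prescribe data on $\mathcal N_u\cup\mathcal N_v$ for two adjacent nodes $u,v$.

All the columns outside $\Omega$ are zero. Component 1 is a relay at $u$ and a carrier at $v$, and component 2 has the opposite roles. In the order (relay, carrier), the Gram matrix and the vector $A^{\mathsf T}y$ are
$$Q=\begin{pmatrix}5&\mp2\\\mp2&1\end{pmatrix}+\alpha I,\qquad b=\begin{pmatrix}0.2\mp39.6\\20\end{pmatrix},$$
with the upper signs at $u$ and the lower signs at $v$. All the other support columns at these nodes are orthonormal and orthogonal to these two, with signal amplitude 10. Their components stay active.

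If the network falls silent, the votes freeze. The updates of $u$ and $v$ are then contractions, since $\|I-\tau Q\|+\tau\alpha<1$. Each fixed point has the form $Q^{-1}(b-\xi)$ with $\|\xi\|_\infty\le1.1$, so its carrier lies between 10 and 30.

Let $\sigma,\sigma'\in\{\pm\frac12\}$ encode the status of the node's own relay and of the other node's relay. Eliminating the carrier from the fixed point equations gives
$$x^{\rm rel}=\mathbb S_{0.2-\sigma/5}\big(0.2\pm2\sigma'/5\big).$$
The threshold is $0.1$ or $0.3$, and the argument is $0$ or $0.4$. Thus $u$ must copy the status of $v$, while $v$ must take the opposite status of $u$. This is impossible.

All the inequalities are strict. The trajectories at these nodes are bounded whatever the votes, so sufficiently small columns outside $\Omega$ stay inactive after the first update. The obstruction therefore holds on an open set of local data, which has positive probability. The graph contains a number proportional to $V$ of edges with disjoint neighborhoods, and their data are independent. ∎

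The constant $c'$ obtained in this way is very small, so there is no conflict with the experiments of [1].

### 6.2 Voting on activation only

In the oscillations of Section 5 and Proposition 1, the votes change the shrinkage of a component that stays active. This can be prevented by setting
$$\theta_{v,i}=\begin{cases}\mu(\beta-\bar s_{v,i})&\text{if }x_{v,i}=0,\\\mu[\beta-1-\alpha|x_{v,i}|]_+&\text{otherwise.}\end{cases}\tag{14}$$
When all the nodes have the same support, (14) coincides with (1). The two rules therefore have the same fixed points with a common support. Define
$$\Phi_v(x)=\tfrac12\|y_v-A_vx\|^2+\mu\sum_i\int_0^{|x_i|}[\beta-1-\alpha r]_+\,dr.$$

**Proposition 2.** *If $\tau\|A_v\|^2\le1$, then under rule (14) node $v$ makes at most $n+16d^2\Phi_v(x_v(0))/(\tau\mu^2)$ switches, for any data and any schedule.*

*Proof.* Take $\mu=1$ and omit $v$. The penalty is concave in $|x_i|$. Its slope equals $\theta_i$ at a non-zero component and is at most $\theta_i$ at zero. Each update therefore decreases $\Phi$ by at least $\|\Delta x\|^2/(2\tau)$, and
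$$\sum_t\|\Delta x(t)\|^2\le2\tau\Phi(x(0)).$$

Let $z(t)$ be the argument of the thresholding, so that $\|\Delta z(t)\|\le\|\Delta x(t)\|$. If component $i$ is activated at step $t$, its threshold $\theta_i$ drops by at least $1/d$ at the next step. Hence
$$|\Delta x_i(t+1)|+|\Delta z_i(t)|\ge\tau/d.$$
Squaring and summing bounds the number of activations by $8d^2\Phi(x(0))/\tau$. The number of deactivations exceeds this by at most $n$. ∎

## 7 Conclusion

The cap in DJ-IST cannot be removed in general. Without it, termination is governed by a restricted isometry constant of order $1/(d\log k)$, on complete graphs and on all regular graphs with collision-free updates. This is more demanding than the constant that suffices for recovery at a single node, and it tightens as the neighborhoods grow. Letting the votes act only on activation restores termination for arbitrary matrices.

We have not analyzed the recovery accuracy of the modified rule. We have also not determined the exact number of Gaussian measurements needed for termination, for which the logarithmic factor may be unnecessary.
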